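\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathcal{F}}

\title{On the Radii of Single-Valuedness\\ That Force Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Jasper and Wang recently repaired an example of Rockafellar and Wets by exhibiting non-prox-regular functions on the line whose proximal mappings $P_\lambda f$ are single-valued and Lipschitz on intervals of radius $C\lambda$. We determine exactly which radii $\rho(\lambda)$ are possible in such an example, in every dimension. For continuous functions they are the radii $o(\sqrt\lambda)$. For lower semicontinuous functions of two or more variables, an example exists if and only if there is no sequence $\lambda_k\downarrow0$ with $\inf_k\rho(\lambda_k)>0$ and $\inf_k\lambda_{k+1}/\lambda_k^2>0$. We also find the exact conditions for each modulus of continuity, for real-valued functions, and for functions of one variable.
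\end{abstract}

\section{Introduction}

Prox-regularity, introduced in \cite{PR}, is the standard hypothesis under which a nonconvex function has well-behaved proximal mappings; see \cite[Chapter 13]{RW} and \cite{BT}. This paper concerns the reverse implication. We first recall the objects involved.

\begin{definition}(Moreau envelopes and proximal mappings).
Let $f:\RR^n\to(-\infty,+\infty]$ be proper and lower semicontinuous (lsc), and let $\lambda>0$. We write $e_\lambda f(x)$ for the infimum, and $P_\lambda f(x)$ for the set of minimizers, of
\[
z\mapsto f(z)+\frac1{2\lambda}\|z-x\|^2 .
\]
\end{definition}

\begin{fact}\label{f:rw}\cite[Proposition 13.37]{RW}.
Let $f$ be prox-bounded, and prox-regular at $0$ for the subgradient $0$. If $\lambda>0$ is small enough, then $P_\lambda f(0)=\{0\}$, and on some neighborhood of $0$ the mapping $P_\lambda f$ is single-valued and Lipschitz and $e_\lambda f$ has a Lipschitz gradient.
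\end{fact}

Rockafellar and Wets \cite[page 618]{RW} proposed the case $m=1$ of
\begin{equation}\label{e:fm}
f_m(x)=|x|\big(m+\sin(1/x)\big),\qquad f_m(0)=0,
\end{equation}
to show that these conclusions do not imply prox-regularity.\footnote{The cited proposition also identifies $P_\lambda f$ locally with the resolvent of an $f$-attentive localization of $\partial f$. By Lemma~\ref{l:level}, that identity already contains the inequality defining prox-regularity. No counterexample can satisfy it, so we leave it aside.} Jasper and Wang proved that $P_\lambda f_1$ is in fact multivalued at points arbitrarily close to $0$ \cite[Theorem 3.8]{JW}. They then gave a family of non-prox-regular functions on $\RR$, including $f_m$ for $m>1$, with $P_\lambda f(x)=\{0\}$ for $|x|<C\lambda$ \cite[Theorem 4.1]{JW}.

These neighborhoods shrink with $\lambda$, and converses are known in several situations where they do not. If $P_\lambda f$ is single-valued on all of $\RR^n$, then $f+\frac1{2\lambda}\|\cdot\|^2$ is convex \cite[Proposition 4.6]{CWP}. For the indicator of a closed set, $P_\lambda f$ does not depend on $\lambda$, and its local single-valuedness characterizes prox-regularity \cite{PRT}. Closest to our subject is a theorem of Albano, Cannarsa and Sinestrari on Hamilton--Jacobi equations \cite[Theorem 4.3]{ACS}. It shows that a locally Lipschitz $f$ is convex up to a quadratic near a point exactly when $(\lambda,x)\mapsto e_\lambda f(x)$ is locally $C^{1,1}$ for all small $\lambda$ and all $x$ in a fixed ball about that point.

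Our goal is to locate the boundary between the counterexamples and the converses. Suppose that, for small $\lambda$, the mapping $P_\lambda f$ fixes $0$ and is single-valued on the ball of radius $\rho(\lambda)$ about $0$, where $\rho:(0,1]\to[0,1]$ is arbitrary. Our main result, Theorem~\ref{t:main}, gives necessary and sufficient conditions on $\rho$ for this to force prox-regularity at $0$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Functions & Condition as $\lambda\downarrow0$\\\hline
H\"older of exponent $\alpha\in(0,1]$ & $\limsup\rho(\lambda)/\lambda^{1/(2-\alpha)}=+\infty$\\
continuous & $\limsup\rho(\lambda)/\sqrt\lambda>0$\\
lsc, $n=1$ & $\liminf\tilde\rho(\lambda)/\sqrt\lambda>0$\\
real-valued lsc, $n\ge2$ & $\limsup\rho(\lambda)>0$\\
lsc, $n\ge2$ & \eqref{e:S}
\end{tabular}
\end{center}
Here $\tilde\rho(\lambda):=\sup_{0<\mu\le1}\rho(\mu)\min\{1,\lambda/\mu\}$, and the last condition reads
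\begin{equation}\label{e:S}\tag{S}
\text{there are }\lambda_k\downarrow0\text{ with }\ \inf_k\rho(\lambda_k)>0\ \text{ and }\ \inf_k\frac{\lambda_{k+1}}{\lambda_k^2}>0 .
\end{equation}
Whenever a condition fails, we construct a counterexample whose proximal mappings are Lipschitz on the prescribed balls. Thus the radius $C\lambda$ of \cite{JW} can be raised to any $o(\sqrt\lambda)$ for continuous functions, and to any $o(1)$ for real-valued lsc functions in the plane, and neither can be raised further. We also extend \cite[Theorem 3.8]{JW} from a single function to a characterization on the line (Theorem~\ref{t:line}).

Section~\ref{s:pre} gathers the tools. Section~\ref{s:pos} proves a general theorem on subgradients and derives criteria for prox-regularity. Section~\ref{s:neg} constructs the counterexamples, and Section~\ref{s:main} shows that the two sides meet.

\textbf{Setup and notation:} We use the terminology of \cite{RW}; in particular, $\hat\partial f$ and $\partial f$ are the regular and limiting subdifferentials. After a translation, the reference point is the origin and $f(0)=0$. We put $\BB_r:=\{x\mid\|x\|<r\}$, so $\BB_0=\varnothing$. The indicator of a set $J$ is $\iota_J$. Singletons are identified with their elements, and $\lambda_k\downarrow0$ means strict decrease to $0$.

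\section{Definitions and preliminary facts}\label{s:pre}

Recall that $f$ is prox-bounded if $e_\lambda f\not\equiv-\infty$ for some $\lambda>0$, and that $\lambda_f$ denotes the supremum of these $\lambda$. Let $\FF_n$ be the set of lsc, prox-bounded $f:\RR^n\to(-\infty,+\infty]$ with $f(0)=0$.

\begin{definition}(prox-regularity).
A function $f\in\FF_n$ is prox-regular at $0$ for $\bar v\in\partial f(0)$ if there are $\varepsilon,c>0$ such that
\begin{equation}\label{e:pr}
f(z)\ge f(w)+\langle v,z-w\rangle-c\|z-w\|^2
\end{equation}
whenever $z,w\in\BB_\varepsilon$, $f(w)<\varepsilon$, $v\in\partial f(w)$ and $\|v-\bar v\|<\varepsilon$. It is prox-regular at $0$ if this is so for every $\bar v\in\partial f(0)$.
\end{definition}

\begin{definition}(admissibility).
Let $\rho:(0,1]\to[0,1]$. We call $f\in\FF_n$ \emph{$\rho$-admissible} if, for all sufficiently small $\lambda>0$, we have $P_\lambda f(0)=\{0\}$ and $P_\lambda f$ is single-valued on $\BB_{\rho(\lambda)}$.
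\end{definition}

\begin{fact}\label{f:basic}\cite[1.25, 5.23, 10.32, 12.19]{RW}.
Let $f\in\FF_n$ and $0<\lambda<\lambda_f$. Then $P_\lambda f$ is nonempty-valued, monotone, outer semicontinuous and locally bounded. The function $e_\lambda f$ is finite and continuous, and $e_\lambda f\uparrow f$ pointwise as $\lambda\downarrow0$. If $P_\lambda f(y)=\{p\}$, then $e_\lambda f$ is differentiable at $y$ with gradient $(y-p)/\lambda$.
\end{fact}

\begin{fact}\label{f:lip}\cite[Proposition 4.3]{CWP}.
Let $g\in\FF_n$, $0<\lambda<\lambda_g$ and $\kappa>1$. If $g+\frac{\kappa-1}{2\kappa\lambda}\|\cdot\|^2$ is convex, then $P_\lambda g$ is single-valued and $\kappa$-Lipschitz on $\RR^n$.
\end{fact}

The following notion is due to Rockafellar; see \cite{WW}, which also contains the equivalence in Lemma~\ref{l:level}.

\begin{definition}(level proximal subgradients).
If $f(w)$ is finite, we write $v\in\partial^\lambda f(w)$ when \eqref{e:pr} holds with $c=1/(2\lambda)$ for all $z\in\RR^n$.
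\end{definition}

\begin{fact}\label{f:dense}\cite[Proposition 8.46 and Corollary 8.47]{RW}.
If $f\in\FF_n$ and $v\in\partial f(w)$, then there are $\mu_j>0$, $w_j\in\RR^n$ and $v_j\in\partial^{\mu_j}f(w_j)$ with $(w_j,f(w_j),v_j)\to(w,f(w),v)$.
\end{fact}

\begin{lemma}\label{l:level}
We have $v\in\partial^\lambda f(w)$ if and only if $w\in P_\lambda f(w+\lambda v)$. In that case $v\in\partial^\mu f(w)$ and $P_\mu f(w+\mu v)=\{w\}$ for all $\mu\in(0,\lambda)$.
\end{lemma}
\begin{proof}
For any $\mu>0$, the value of $f+\frac1{2\mu}\|\cdot-w-\mu v\|^2$ at $z$ minus its value at $w$ is
\[
f(z)-f(w)-\langle v,z-w\rangle+\frac1{2\mu}\|z-w\|^2 .
\]
Taking $\mu=\lambda$ gives the equivalence. If this expression is nonnegative for $\mu=\lambda$, then it is positive for $\mu<\lambda$ and $z\ne w$.
\end{proof}

\begin{lemma}\label{l:test}
Let $f\in\FF_n$ be nonnegative. Suppose that $a_k,w_k\to0$ satisfy
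\begin{equation}\label{e:test}
f(a_k)=0,\quad 0\in\hat\partial f(w_k),\quad f(w_k)\to0,\quad\frac{f(w_k)}{\|w_k-a_k\|^2}\to+\infty .
\end{equation}
Then $P_\lambda f(0)=\{0\}$ for all $\lambda>0$ and $0\in\partial f(0)$, but $f$ is not prox-regular at $0$ for $0$.
\end{lemma}
\begin{proof}
The first two claims hold because $0$ minimizes $f$. For any $c$, inequality \eqref{e:pr} fails at $(z,w,v)=(a_k,w_k,0)$ for large $k$.
\end{proof}

\begin{definition}(moduli).
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(t)$ for $t>0$. We put
\[
\tau_\omega(\lambda):=\inf_{t>0}\Big\{\frac{\lambda\omega(t)}t+\frac t2\Big\}.
\]
\end{definition}

\begin{lemma}\label{l:tau}
For a modulus $\omega$, the following hold.
\begin{enumerate}[(i)]
\item $\tau_\omega(\lambda)\ge\min\{\lambda\omega(1),1/2\}$, and $\tau_\omega(\lambda)=o(\sqrt\lambda)$ as $\lambda\downarrow0$.
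\item $\tau_{L\omega}\le L\tau_\omega\le\tau_{L^2\omega}$ for $L\ge1$.
\item If $\omega(t)=t^\alpha$ with $0<\alpha\le1$, then $\tau_\omega(\lambda)=\tau_\omega(1)\lambda^{1/(2-\alpha)}$.
\end{enumerate}
Moreover, every $\rho:(0,1]\to[0,1]$ with $\rho(\lambda)=o(\sqrt\lambda)$ satisfies $\rho\le\tau_\omega$ for some modulus $\omega$.
\end{lemma}
\begin{proof}
The lower bound in (i) follows from $\omega(t)/t\ge\omega(1)$ for $t\le1$. Taking $t=s\sqrt\lambda$ gives $\limsup\tau_\omega(\lambda)/\sqrt\lambda\le s/2$ for every $s>0$. The first inequality in (ii) is immediate. For the second, substitute $t=Ls$ and use $\omega(Ls)\ge\omega(s)$. For (iii), substitute $t=\lambda^{1/(2-\alpha)}s$.

Given $\rho$, put
\[
\varepsilon(\mu):=\sup_{0<\lambda\le\mu}\frac{\rho(\lambda)^2}{2\lambda},\qquad
\omega(t):=\inf_{0<\mu\le1}\Big\{\varepsilon(\mu)+\frac t\mu\Big\}.
\]
Since $\varepsilon(\mu)\to0$ as $\mu\downarrow0$ and $\omega(t)\ge t$, this is a modulus. The number $(t\rho(\lambda)-t^2/2)/\lambda$ is at most $\varepsilon(\mu)$ if $\lambda\le\mu$, and at most $t/\mu$ if $\lambda>\mu$. Hence it is at most $\omega(t)$, which says that $\rho\le\tau_\omega$.
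\end{proof}

\section{Analysis of single-valued proximal mappings}\label{s:pos}

Our basic tool says that single-valuedness at one well-chosen point raises the level of a subgradient from $\mu$ to $\lambda$. That point is the maximizer in the Lasry--Lions regularization \cite{LL}. The idea of following this maximizer comes from the work of Cannarsa and Cheng on propagation of singularities \cite{CC}. We need an estimate that requires no continuity of $f$ and allows $\mu$ to be much smaller than $\lambda$.

\begin{theorem}\label{t:raise}
Let $f\in\FF_n$, $0<\mu<\lambda<\lambda_f$, $v\in\partial^\mu f(w)$ and $x=w+\mu v$. The function
\[
\psi(y):=e_\lambda f(y)-\frac{\|y-x\|^2}{2(\lambda-\mu)}
\]
is strongly concave, and its maximizer $\hat y$ has the following properties:
\begin{enumerate}[(a)]
\item $\|\hat y-x\|^2\le\dfrac{2\lambda^2}{\mu}\big(e_\mu f(x)-e_\lambda f(x)\big)$;
\item if $P_\lambda f(\hat y)$ is a singleton, then $v\in\partial^\lambda f(w)$.
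\end{enumerate}
\end{theorem}
\begin{proof}
The finite function $e_\lambda f-\frac1{2\lambda}\|\cdot\|^2$ is an infimum of affine functions. Hence $\psi+\frac\sigma2\|\cdot\|^2$ is concave for $\sigma:=\frac1{\lambda-\mu}-\frac1\lambda\ge\mu/\lambda^2$. So $\psi$ has a unique maximizer $\hat y$, and
\[
\frac\sigma2\|\hat y-x\|^2\le\psi(\hat y)-\psi(x)=\psi(\hat y)-e_\lambda f(x).
\]
By convexity of $\|\cdot\|^2$ and Lemma~\ref{l:level},
\[
\psi(\hat y)\le f(w)+\frac{\|\hat y-w\|^2}{2\lambda}-\frac{\|\hat y-x\|^2}{2(\lambda-\mu)}
\le f(w)+\frac{\|x-w\|^2}{2\mu}=e_\mu f(x).
\]
This proves (a).

If $P_\lambda f(\hat y)=\{p\}$, then $\psi$ is differentiable at $\hat y$ by Fact~\ref{f:basic}, and $\nabla\psi(\hat y)=0$ gives
\[
u:=\frac{\hat y-p}\lambda=\frac{\hat y-x}{\lambda-\mu}.
\]
Thus $\hat y=p+\lambda u$ and $x=p+\mu u$. By Lemma~\ref{l:level}, $u\in\partial^\lambda f(p)$ and $P_\mu f(x)=\{p\}$. Since $w\in P_\mu f(x)$, we get $p=w$ and $u=v$.
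\end{proof}

There are two ways to keep $\hat y$ inside a ball of single-valuedness. The first uses only one value of $\lambda$.

\begin{corollary}\label{c:one}
Let $f\in\FF_n$, $0<\lambda<\lambda_f$ and $R>0$. Suppose that $P_\lambda f$ is single-valued on $\BB_R$ and $P_\lambda f(0)=\{0\}$. Each of the following implies that $f$ is prox-regular at $0$:
\begin{enumerate}[(i)]
\item $e_\lambda f(y)<R^2/(2\lambda)$ whenever $\|y\|=R$;
\item $f\le\omega(\|\cdot\|)$ on $\BB_{2R}$ for a modulus $\omega$ with $\tau_\omega(\lambda)<R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (i). By compactness there is $\delta\in(0,R/2)$ such that $e_\lambda f(y)\le(R^2-2R\delta)/(2\lambda)$ for $\|y\|=R$. Let $w\in\BB_\delta$ and $v\in\partial^\mu f(w)$. Decreasing $\mu$, we may assume that $\mu<\lambda$ and $x=w+\mu v\in\BB_\delta$. Since $e_\lambda f(0)=0$, the function $\psi$ of Theorem~\ref{t:raise} satisfies
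\[
\psi(y)-\psi(0)=e_\lambda f(y)-\frac{R^2-2\langle x,y\rangle}{2(\lambda-\mu)}<0\qquad(\|y\|=R).
\]
By concavity, $\psi\ge\psi(0)$ on the segment from $0$ to $\hat y$. Hence $\hat y\in\BB_R$, and so $v\in\partial^\lambda f(w)$. By Fact~\ref{f:dense} and passage to the limit in \eqref{e:pr}, we have $\partial f(w)\subseteq\partial^\lambda f(w)$ for all $w\in\BB_\delta$ with $f(w)$ finite. This implies prox-regularity at $0$.

Assume (ii), and choose $t>0$ with $\lambda\omega(t)/t+t/2<R$. Then $t<2R$. For $\|y\|=R$, the point $z=ty/R$ gives
\[
e_\lambda f(y)\le\omega(t)+\frac{(R-t)^2}{2\lambda}<\frac{R^2}{2\lambda},
\]
so (i) holds.
\end{proof}

The second needs no upper bound on $f$ and uses a sequence of parameters.

\begin{corollary}\label{c:seq}
Let $f\in\FF_n$ and $r,K>0$, and let $\lambda_k\downarrow0$ satisfy $\lambda_k^2\le K\lambda_{k+1}$. If every $P_{\lambda_k}f$ is single-valued on $\BB_r$, then there are $\varepsilon,c>0$ such that
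\begin{equation}\label{e:quad}
f(z)\ge f(w)+\langle v,z-w\rangle-c(1+\|v\|^2)\|z-w\|^2
\end{equation}
whenever $z\in\RR^n$, $w\in\BB_\varepsilon$, $f(w)<\varepsilon$ and $v\in\partial f(w)$. In particular, $f$ is prox-regular at $0$.
\end{corollary}
\begin{proof}
Put $\eta:=r^2/(24K)$. By Fact~\ref{f:basic}, after discarding finitely many terms we have $\lambda_1<\lambda_f$ and $e_{\lambda_1}f>-\eta$ on $\BB_\delta$ for some $\delta\in(0,r/2)$. The same bound then holds for every $e_{\lambda_k}f$. Discarding more terms, we may also assume that $2\eta\lambda_1\le\delta^2/4$.

Let $\|w\|<\delta/2$, $f(w)<\eta$, and $v\in\partial^\mu f(w)$ for some $\mu>0$. Let $k$ be the least index with $v\in\partial^{\lambda_k}f(w)$. We claim that $k=1$ or $\lambda_k\|v\|^2>2\eta$. Otherwise $\|\lambda_kv\|^2\le2\eta\lambda_k\le\delta^2/4$, so $x:=w+\lambda_kv$ lies in $\BB_\delta$, and
\[
e_{\lambda_k}f(x)=f(w)+\tfrac12\lambda_k\|v\|^2<2\eta .
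\]
Apply Theorem~\ref{t:raise} to the parameters $\lambda_k<\lambda_{k-1}$. Part (a) gives $\|\hat y-x\|^2<6K\eta=r^2/4$, so $\hat y\in\BB_r$. Part (b) then gives $v\in\partial^{\lambda_{k-1}}f(w)$, contrary to the choice of $k$.

The claim shows that
\[
\frac1{2\lambda_k}\le\max\Big\{\frac1{2\lambda_1},\frac{\|v\|^2}{4\eta}\Big\}.
\]
Hence $(w,v)$ satisfies \eqref{e:quad} with $c=\max\{1/(2\lambda_1),1/(4\eta)\}$. Fact~\ref{f:dense} extends this to limiting subgradients, with $\varepsilon=\min\{\delta/2,\eta\}$.
\end{proof}

On the line, the two sides of the origin can be treated separately. We call $f\in\FF_1$ \emph{hypoconvex on the right} if $t\mapsto f(t)+ct^2$ is finite and convex on $[0,\delta]$ for some $c,\delta>0$.

\begin{lemma}\label{l:side}
Let $f\in\FF_1$, $0<\lambda<\lambda_f$ and $R>0$. Suppose that $P_\lambda f$ is single-valued on $[0,R)$ and $P_\lambda f(0)=\{0\}$. If $\lambda f(t)/t+t/2<R$ for some $t>0$, then $f$ is hypoconvex on the right.
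\end{lemma}
\begin{proof}
Choose $y\in(0,R)$ with $y>\lambda f(t)/t+t/2$. Then $f(t)+(t-y)^2/(2\lambda)<y^2/(2\lambda)$, so $\delta:=P_\lambda f(y)$ is nonzero. By monotonicity, $\delta>0$. By Fact~\ref{f:basic}, $P_\lambda f$ is continuous on $[0,y]$, so each $w\in[0,\delta]$ equals $P_\lambda f(x)$ for some $x$. This means that $f+\frac1{2\lambda}(\cdot)^2$ has an affine minorant, of slope $x/\lambda$, that is exact at $w$. The function is therefore finite and convex on $[0,\delta]$.
\end{proof}

The next theorem shows that, on a side where $f$ is not hypoconvex, the linear growth assumed in \cite[Theorem 4.1]{JW} is necessary near $0$.

\begin{theorem}\label{t:line}
Let $f\in\FF_1$ satisfy $0\in P_\lambda f(0)$ for some $\lambda>0$. The following are equivalent:
\begin{enumerate}[(i)]
\item for some $\lambda\in(0,\lambda_f)$, we have $P_\lambda f(0)=\{0\}$ and $P_\lambda f$ is single-valued near $0$;
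\item each of the functions $g=f$ and $g=f(-\,\cdot)$ is hypoconvex on the right or satisfies $\liminf_{t\downarrow0}g(t)/t>0$;
\item for all small $\lambda>0$, we have $P_\lambda f(0)=\{0\}$ and $P_\lambda f$ is single-valued and Lipschitz near $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\liminf_{t\downarrow0}g(t)/t\le0$, then $\inf_{t>0}\{\lambda g(t)/t+t/2\}\le0$. So Lemma~\ref{l:side} gives (i)$\Rightarrow$(ii). The implication (iii)$\Rightarrow$(i) is trivial.

Assume (ii). There is $\delta>0$ such that, on $[0,\delta]$, either $f(t)\ge Ct$ with $C>0$, or $f(t)+ct^2$ is finite and convex with $c>0$. For small $\lambda$, Lemma~\ref{l:level} gives $P_\lambda f(0)=\{0\}$. Fact~\ref{f:basic} then gives $P_\lambda f(x)\subseteq[0,\delta]$ for small $x\ge0$, so $P_\lambda f(x)=P_\lambda(f+\iota_{[0,\delta]})(x)$. In the first case this set is $\{0\}$ when also $x\le C\lambda$. In the second case it is a singleton depending $2$-Lipschitz continuously on $x$ when $\lambda\le1/(4c)$, by Fact~\ref{f:lip}. The same argument applies for $x\le0$, and (iii) follows.
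\end{proof}

\begin{example}
Let $f_m$ be given by \eqref{e:fm} with $m\ge1$, and let $\lambda>0$. Since $f_m\ge(m-1)|\cdot|$, we have $P_\lambda f_m(x)=\{0\}$ for $|x|\le(m-1)\lambda$. For $t>0$ we have $f_m''(t)=-t^{-3}\sin(1/t)$, so $f_m$ is not hypoconvex on the right. Also $\liminf_{t\downarrow0}f_m(t)/t=m-1$. By Lemma~\ref{l:side}, points where $P_\lambda f_m$ is multivalued accumulate at $(m-1)\lambda$. For $m=1$ this is \cite[Theorem 3.8]{JW}. For $m>1$ it shows that these functions admit no radius larger than the one found in \cite{JW}.
\end{example}

\begin{theorem}\label{t:linepos}
If $\liminf_{\lambda\downarrow0}\tilde\rho(\lambda)/\sqrt\lambda>0$, then every $\rho$-admissible $f\in\FF_1$ is prox-regular at $0$.
\end{theorem}
\begin{proof}
Let the admissibility conditions hold for $0<\lambda\le\lambda_0$, where $\lambda_0<\min\{1,\lambda_f\}$. We first show that $f$ is hypoconvex on the right or $\liminf_{t\downarrow0}f(t)>0$. Suppose that neither holds. As $f$ is lsc, there are $t_j\downarrow0$ with $f(t_j)\to0$. Put $\eta_j:=\max\{f(t_j),t_j/\lambda_0\}$, so that $\eta_j\to0$. Then
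\[
\rho(\mu)\le\frac{\mu\eta_j}{t_j}+\frac{t_j}2\qquad(0<\mu\le1).
\]
This follows from Lemma~\ref{l:side} for $\mu\le\lambda_0$, and from $\rho\le1$ for $\mu>\lambda_0$. By its definition, $\tilde\rho$ obeys the same bound. At $\lambda_j:=t_j^2/\eta_j\le\lambda_0t_j$ we obtain $\tilde\rho(\lambda_j)\le\frac32t_j=\frac32\sqrt{\eta_j\lambda_j}$, contradicting the hypothesis.

The same alternative holds on the left. Hence there are $c,\delta,\eta>0$ and a set $J$, equal to $\{0\}$, $[0,\delta]$, $[-\delta,0]$ or $[-\delta,\delta]$, such that $f\ge\eta$ on $[-\delta,\delta]\setminus J$ and $g:=f+c(\cdot)^2$ is finite and convex on both $J\cap[0,\delta]$ and $J\cap[-\delta,0]$. We may take $c\ge1/(2\lambda_0)$. Then $0$ minimizes $g$, so $g$ is convex on $J$.

Given $\bar v\in\partial f(0)$, choose $\varepsilon\in(0,\delta)$ with $\varepsilon+2\varepsilon(|\bar v|+\varepsilon)<\eta$. Let $z,w\in\BB_\varepsilon$, $f(w)<\varepsilon$, $v\in\hat\partial f(w)$ and $|v-\bar v|<\varepsilon$. Then $w\in J$, and $v+2cw$ is a subgradient of the convex function $g+\iota_J$ at $w$. This gives \eqref{e:pr} if $z\in J$. If $z\notin J$, then $f(z)\ge\eta>f(w)+v(z-w)$, and \eqref{e:pr} holds again. Passing to the limit covers $v\in\partial f(w)$.
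\end{proof}

\section{Lipschitz proximal mappings on smaller balls do not imply prox-regularity}\label{s:neg}

Our first construction shows that the radius $\tau_\omega(\lambda)$ in Corollary~\ref{c:one}(ii) cannot be lowered by any constant factor, even when all $\lambda$ are used.

\begin{theorem}\label{t:stair}
Let $n\ge1$, $\theta>1$, and let $\omega$ be a modulus. There is a nonnegative $f\in\FF_n$ such that
\begin{enumerate}[(a)]
\item $|f(x)-f(y)|\le\omega(\|x-y\|)$ for all $x,y$;
\item $P_\lambda f(x)=\{0\}$ whenever $\lambda>0$ and $\|x\|<\tau_\omega(\lambda)/\theta$;
\item \eqref{e:test} holds for some $a_k,w_k\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\phi(0)=0$ and
\[
\phi(t)=\min\{\theta^{j-1}+t-\theta^j,\ \theta^j\}\qquad(\theta^j\le t\le\theta^{j+1},\ j\in\mathbb Z).
\]
The pieces agree at the endpoints, $\phi$ is $1$-Lipschitz, $\phi(t)\ge t/\theta$, and $\phi$ is constant on a left neighborhood of each $\theta^j$. Put $f(x):=\omega(\phi(\|x\|))$. Since $\omega$ is nondecreasing and subadditive, (a) holds. By concavity, $f(x)\ge\omega(\|x\|)/\theta$. For $\|z\|=t>0$ and $\|x\|<\tau_\omega(\lambda)/\theta$ we therefore have
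\[
f(z)+\frac{\|z-x\|^2-\|x\|^2}{2\lambda}\ge\frac t\lambda\Big(\frac{\lambda\omega(t)}{\theta t}+\frac t2-\|x\|\Big)>0,
\]
which is (b). For (c), take $a_k=0$ and nonzero points $w_k\to0$ near each of which $f$ is constant. Then $f(w_k)\to0$, and $f(w_k)/\|w_k\|^2\ge\omega(1)/(\theta\|w_k\|)$ once $\|w_k\|\le1$.
\end{proof}

The second construction is the counterpart of Theorem~\ref{t:linepos}.

\begin{theorem}\label{t:lineneg}
Suppose that $\liminf_{\lambda\downarrow0}\tilde\rho(\lambda)/\sqrt\lambda=0$. Then $\rho(\lambda)\to0$ as $\lambda\downarrow0$, and there is a nonnegative $f\in\FF_1$ satisfying \eqref{e:test} such that $P_\lambda f=\{0\}$ on $\BB_{\rho(\lambda)}$ for all $\lambda\in(0,1]$.
\end{theorem}
\begin{proof}
Choose $\lambda_k\downarrow0$ with $\tilde\rho(\lambda_k)\le2^{-k}\sqrt{\lambda_k}$, and put $w_k:=2^{1-k}\sqrt{\lambda_k}$ and $h_k:=2\cdot4^{-k}$. For all $k$ and $\lambda\in(0,1]$,
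\begin{equation}\label{e:aff}
\rho(\lambda)\le\tilde\rho(\lambda_k)\max\Big\{1,\frac\lambda{\lambda_k}\Big\}\le\frac{w_k}2+\frac{\lambda h_k}{w_k}.
\end{equation}
In particular $\rho(\lambda)\to0$. Let $f(0)=0$, $f(w_k)=h_k$, and $f=+\infty$ elsewhere. Then $f\in\FF_1$. If $|x|<\rho(\lambda)$, then \eqref{e:aff} gives $h_k+(w_k-x)^2/(2\lambda)>x^2/(2\lambda)$ for every $k$, so $P_\lambda f(x)=\{0\}$. Each $w_k$ is a local minimizer and $h_k/w_k^2=1/(2\lambda_k)$, so \eqref{e:test} holds with $a_k=0$.
\end{proof}

With two variables we can do much more, by placing the bad behavior in ranges of $\lambda$ where $\rho$ is small. The next lemma supplies these ranges.

\begin{lemma}\label{l:gap}
Suppose that \eqref{e:S} fails, and let $h\in(0,1)$. There are arbitrarily small $\mu\in(0,h^2]$ such that $\rho\le h$ on $[\mu,\sqrt\mu/h]$.
\end{lemma}
\begin{proof}
Otherwise, for every sufficiently small $\mu$, this interval contains a point where $\rho>h$. Start from a small $\lambda_0>0$ and apply this repeatedly with $\mu=(h\lambda_k/2)^2$. We obtain $\lambda_{k+1}\in[h^2\lambda_k^2/4,\lambda_k/2]$ with $\rho(\lambda_{k+1})>h$, so \eqref{e:S} holds.
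\end{proof}

The function below is a sum of steep ramps along tangent lines of a parabola. For small $\lambda$, a given ramp is close enough to convex to preserve single-valuedness. For intermediate $\lambda$, it lies too far from $\BB_{\rho(\lambda)}$ to matter. For large $\lambda$, it is too steep for a proximal point to lie on it.

\begin{theorem}\label{t:plane}
Let $n\ge2$ and $\kappa>1$, and suppose that \eqref{e:S} fails. There is a nonnegative $f\in\FF_n$ satisfying \eqref{e:test} such that $P_\lambda f$ is single-valued and $\kappa$-Lipschitz on $\BB_{\rho(\lambda)}$ for all $\lambda\in(0,1]$.
\end{theorem}
\begin{proof}
Put $\gamma:=(\kappa-1)/(8\kappa)<1/8$, and for $k\ge1$ put $t_k:=2^{-k}$ and $h_k:=\gamma t_k^2$. By Lemma~\ref{l:gap}, choose $\mu_k>0$ with
\[
\mu_k\le h_k^2,\qquad\mu_{k+1}\le\mu_k/2,\qquad\rho\le h_k\ \text{ on }\ [\mu_k,\sqrt{\mu_k}/h_k].
\]
Let $d_k:=t_k\sqrt{\mu_k}$, so that $d_k\le t_k^2/4$ and $h_k/d_k^2=\gamma/\mu_k$. Define
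\[
\ell_k(z):=2t_kz_1-z_2-t_k^2,\qquad\varphi(s):=\max\{0,\ s,\ 2s-s^2\},
\]
and
\[
f(z):=\sum_{k\ge1}h_k\,\varphi\big(\ell_k(z)/d_k\big).
\]
The function $\varphi$ is nondecreasing, it vanishes on $(-\infty,0]$, and $\varphi(s)+s^2$ is convex. As a sum of nonnegative continuous functions vanishing at $0$, the function $f$ belongs to $\FF_n$.

We first verify \eqref{e:test}. Let $u:=(0,1,0,\dots,0)$, $a_k:=(t_k,t_k^2,0,\dots,0)$ and $w_k:=a_k-d_ku$. Then
\[
\ell_j(a_k)=-(t_j-t_k)^2,\qquad\ell_j(w_k)=d_k-(t_j-t_k)^2 .
\]
Since $|t_j-t_k|\ge t_k/2$ for $j\ne k$, we get $f(a_k)=0$ and $f(w_k)=h_k\varphi(1)=h_k$. The smooth function $h_k-h_k(\ell_k/d_k-1)^2$ lies below $f$, agrees with $f$ at $w_k$, and has zero gradient there. So $0\in\hat\partial f(w_k)$. Finally, $f(w_k)/\|w_k-a_k\|^2=\gamma/\mu_k\to+\infty$.

Now fix $\lambda\in(0,1]$ and put
\[
g:=\sum_{k:\,\mu_k>\lambda}h_k\,\varphi(\ell_k/d_k)+\sum_{k:\,\mu_k\le\lambda}\frac{h_k}{d_k}\max\{0,\ell_k\}.
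\]
Then $g\in\FF_n$ and $0\le g\le f$. The second sum is convex. Because $\|\nabla\ell_k\|^2\le2$, the $k$th term of the first sum becomes convex on adding $(2\gamma/\mu_k)\|\cdot\|^2$. Since $\sum_{\mu_k>\lambda}1/\mu_k\le2/\lambda$, the function $g+(4\gamma/\lambda)\|\cdot\|^2$ is convex. By Fact~\ref{f:lip}, $P_\lambda g$ is single-valued and $\kappa$-Lipschitz. It remains to show that $P_\lambda f=P_\lambda g$ on $\BB_{\rho(\lambda)}$.

Let $\|x\|<\rho(\lambda)$ and $p=P_\lambda g(x)$. Comparing $p$ with the origin gives $\|p-x\|\le\|x\|<1$. We claim that $\ell_k(p)\le0$ whenever $\mu_k\le\lambda$.

First, suppose that $\lambda\le\sqrt{\mu_k}/h_k$. Then $\|p\|\le2\|x\|<2h_k$, so $\ell_k(p)\le2\sqrt2\,h_k-t_k^2<0$.

Next, suppose that $\lambda>\sqrt{\mu_k}/h_k$ and, contrary to the claim, $\ell_k(p)>0$. Every term of $g$ is nonincreasing in the direction $u$, so $g(p+su)\le g(p)-sh_k/d_k$ for small $s>0$. The minimality of $p$ yields
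\[
0\le-\frac{sh_k}{d_k}+\frac{2s\langle p-x,u\rangle+s^2}{2\lambda}.
\]
Dividing by $s$ and letting $s\downarrow0$ gives $\lambda h_k/d_k\le\|p-x\|<1$. But $\lambda h_k/d_k>\sqrt{\mu_k}/d_k=1/t_k\ge2$, a contradiction.

The claim gives $f(p)=g(p)$. Since $f\ge g$ and $P_\lambda g(x)=\{p\}$, we conclude that $P_\lambda f(x)=\{p\}$.
\end{proof}

When the radii tend to zero, the value $+\infty$ can be removed from these examples.

\begin{lemma}\label{l:finite}
Suppose that $\rho(\lambda)\to0$ as $\lambda\downarrow0$, and let $f\in\FF_n$ be nonnegative and satisfy \eqref{e:test}. There is a real-valued, nonnegative $g\in\FF_n$ satisfying \eqref{e:test} such that $P_\lambda g=P_\lambda f$ on $\BB_{\rho(\lambda)}$ for all $\lambda\in(0,1]$.
\end{lemma}
\begin{proof}
Put
\[
\Phi(z):=1+\sup_{0<\lambda\le1}\frac1\lambda\max\Big\{0,\ \rho(\lambda)\|z\|-\frac{\|z\|^2}2\Big\}.
\]
This function is lsc. It is finite because, for fixed $z$, the maximum vanishes for all small $\lambda$. Let $g:=\min\{f,\Phi\}$. For $\|x\|<\rho(\lambda)$ and every $z$,
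\[
\Phi(z)+\frac{\|z-x\|^2}{2\lambda}\ge1+\frac{\|x\|^2}{2\lambda}\ge1+e_\lambda f(x),
\]
so $P_\lambda g(x)=P_\lambda f(x)$. Since $\min\{f,1\}\le g\le f$, property \eqref{e:test} passes to $g$ after dropping the finitely many $k$ with $f(w_k)\ge1$.
\end{proof}

\section{The conditions on the radii are necessary and sufficient}\label{s:main}

We can now prove the main result. All limits in $\lambda$ are taken as $\lambda\downarrow0$.

\begin{theorem}\label{t:main}
Let $\rho:(0,1]\to[0,1]$ and $\kappa>1$. Consider any one of the following classes $\mathcal C\subseteq\FF_n$, with its condition on $\rho$.
\begin{enumerate}[(i)]
\item For $n\ge1$ and a modulus $\omega$, the functions that satisfy $|f(x)-f(y)|\le L\omega(\|x-y\|)$ near $0$ for some $L$, with the condition
\[
\limsup\rho(\lambda)/\tau_\omega(\lambda)=+\infty .
\]
\item For $n\ge1$, the continuous real-valued functions, with the condition
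\[
\limsup\rho(\lambda)/\sqrt\lambda>0 .
\]
\item For $n=1$, either all functions or the real-valued ones, with the condition
\[
\liminf\tilde\rho(\lambda)/\sqrt\lambda>0 .
\]
\item For $n\ge2$, the real-valued functions, with the condition $\limsup\rho(\lambda)>0$.
\item For $n\ge2$, all functions, with the condition \eqref{e:S}.
\end{enumerate}
Then the following hold:
\begin{enumerate}[(a)]
\item If the condition is satisfied, every $\rho$-admissible $f\in\mathcal C$ is prox-regular at $0$ for every $\bar v\in\partial f(0)$.
\item If the condition fails, some $\rho$-admissible $f\in\mathcal C$ is not prox-regular at $0$ for $0\in\partial f(0)$. It can be chosen so that, for all small $\lambda$, the mapping $P_\lambda f$ is $\kappa$-Lipschitz and $e_\lambda f$ has a Lipschitz gradient on $\BB_{\rho(\lambda)}$. In cases (i)--(iii) one can even have $P_\lambda f=\{0\}$ there.
\end{enumerate}
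\end{theorem}
\begin{proof}
We first prove (a). In case (i), take $L\ge1$. There are arbitrarily small $\lambda$ with $R:=2L\tau_\omega(\lambda)\le\rho(\lambda)$. By Lemma~\ref{l:tau}, $\tau_{L\omega}(\lambda)<R$, and $R\to0$ with $\lambda$. So Corollary~\ref{c:one}(ii) applies with the modulus $L\omega$.

In case (ii), $f$ is uniformly continuous on the closed unit ball, so it has a concave modulus of continuity $\omega$ there. Since $\tau_\omega(\lambda)=o(\sqrt\lambda)$, case (i) applies. Case (iii) is Theorem~\ref{t:linepos}.

In case (iv), fix $R$ with $0<R<\limsup\rho(\lambda)$. Choose a finite set $Z$ such that every $y$ with $\|y\|=R$ is within $R/2$ of $Z$. For these $y$ and all small $\lambda$,
\[
e_\lambda f(y)\le\max_Zf+\frac{R^2}{8\lambda}<\frac{R^2}{2\lambda}.
\]
Apply Corollary~\ref{c:one}(i) at a small $\lambda$ with $\rho(\lambda)>R$. Case (v) follows from Corollary~\ref{c:seq}.

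We now prove (b). By Lemma~\ref{l:test} and the gradient formula in Fact~\ref{f:basic}, it suffices to find a nonnegative $f\in\mathcal C$ that satisfies \eqref{e:test} and has the required proximal mappings.

In case (i), there is $M\ge1$ with $\rho\le M\tau_\omega\le\frac12\tau_{4M^2\omega}$ for small $\lambda$, by Lemma~\ref{l:tau}(ii). Apply Theorem~\ref{t:stair} with the modulus $4M^2\omega$ and $\theta=2$. In case (ii), Lemma~\ref{l:tau} gives a modulus with $\rho\le\tau_\omega$, and the same construction yields a continuous function. In case (iii), use Theorem~\ref{t:lineneg} and Lemma~\ref{l:finite}. In case (iv), we have $\rho(\lambda)\to0$, so \eqref{e:S} fails, and we use Theorem~\ref{t:plane} and Lemma~\ref{l:finite}. Case (v) is Theorem~\ref{t:plane}.
\end{proof}

None of the five conditions changes when $\rho(\lambda)$ is replaced by $\max\{\rho(\lambda),\lambda\}$. So the functions in (b) can be taken to satisfy all the conclusions of Fact~\ref{f:rw}, even if $\rho$ has zeros.

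\begin{example}
Let $\rho(\lambda)=\lambda^\beta$ with $\beta\ge0$. By Theorem~\ref{t:main} and Lemma~\ref{l:tau}(iii), $\rho$-admissibility forces prox-regularity
\begin{enumerate}[(a)]
\item for $\alpha$-H\"older functions exactly when $\beta<1/(2-\alpha)$;
\item for continuous functions, and for all of $\FF_1$, exactly when $\beta\le1/2$;
\item for all of $\FF_n$, $n\ge2$, exactly when $\beta=0$.
\end{enumerate}
\end{example}

\begin{example}
Let $q>1$ and $\lambda_k=2^{-q^k}$. Put $\rho(\lambda_k)=1$, and $\rho(\lambda)=\lambda$ elsewhere. Then $\tilde\rho\equiv1$, so $\rho$-admissibility forces prox-regularity on the line for every $q$. Since $\lambda_{k+1}/\lambda_k^2=\lambda_k^{q-2}$, it forces prox-regularity in $\FF_2$ exactly when $q\le2$. For $q>2$ there is therefore an lsc function on the plane that is not prox-regular at its minimizer $0$, although every $P_{\lambda_k}f$ is single-valued and $2$-Lipschitz on the whole open unit ball.
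\end{example}

\end{document}
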